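\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\Real}{{\mathbb R}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\Exp}{{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{{\mathcal E}}
\newcommand{\Cost}{{\mathcal C}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\title[Transition Probabilities for Ginzburg-Landau]{Transition
Probabilities for a Ginzburg-Landau Equation in a Joint Small Noise and
Sharp Interface Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The real Ginzburg-Landau equation on an interval, driven by space-time
white noise of variance $\eps$, is studied when $\eps$ and the interface
width $\delta$ tend to zero together. The time $T$ satisfies
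$\delta\ll T\ll1/\delta$, and $\eps\log(T/\delta)\to a$, where $a$ is
less than a small absolute constant. The probability that a fraction
$m\in(0,1)$ of the interval has changed phase at time $T$ is shown to be
\[
\exp\Big(-\frac{m\sqrt{c_0(4c_0-a)}+o(1)}{\eps\sqrt{\delta T}}\Big),
\]
where $c_0$ is the energy of a domain wall. In this range the minimal
Freidlin-Wentzell action therefore gives the correct exponent if and only
if $a=0$. For $a>0$ it must be multiplied by $\sqrt{1-a/(4c_0)}$, which
accounts for the entropy of nucleation.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
This paper examines when the probability of a thermally driven transition
in the real Ginzburg-Landau equation is given by an optimal control
problem. The starting point is the work of Sandberg \cite{Sandberg} on
convergence rates for discretizations of that control problem. The
computations there, like those in \cite{ERV}, are made for thin
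interfaces, where optimal paths nucleate and propagate domain walls. The
theorem which links the optimal value to a probability, however, keeps
the interface width fixed while the noise vanishes. We let both
parameters tend to zero, and compute the exponent of the probability
itself.

The equation is
\begin{equation}\label{eq:SPDE}
\varphi_t=\delta\varphi_{xx}-\delta^{-1}V'(\varphi)+\sqrt\eps\,\eta
\quad\text{in }[0,T]\times[0,1],
\end{equation}
with $\varphi(t,0)=\varphi(t,1)=0$, space-time white noise $\eta$, and
$V(\varphi)=(\varphi^2-1)^2/4$. For small $\delta$ the noiseless equation
has a positive stable state $\varphi_+$ and a negative one,
$\varphi_-=-\varphi_+$. We take $\varphi(0)=\varphi_+$. For a Borel set
$S\subset C[0,1]$, let $P_T(S)$ be the probability that $\varphi(T)\in S$,
and let
\[
I(S)=\inf\ \frac12\int_0^T\!\!\int_0^1
\big(\varphi_t-\delta\varphi_{xx}+\delta^{-1}V'(\varphi)\big)^2dx\,dt,
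\]
where the infimum is over paths from $\varphi_+$ to $S$. Faris and
Jona-Lasinio \cite{FJ} proved that, for fixed $\delta$ and $T$,
\begin{equation}\label{eq:FJ}
\begin{aligned}
\liminf_{\eps\to0}\eps\log P_T(S)&\ge-I(S)&&\text{if $S$ is open},\\
\limsup_{\eps\to0}\eps\log P_T(S)&\le-I(S)&&\text{if $S$ is closed}.
\end{aligned}
\end{equation}

We consider instead any sequence of parameters with
\begin{equation}\label{eq:regime}
\eps\to0,\qquad T/\delta\to\infty,\qquad\delta T\to0,\qquad
\eps\log(T/\delta)\to a\in[0,a_0),
\end{equation}
where $a_0>0$ is an absolute constant. This includes a fixed $T$, with
$\delta$ a power of $\eps$ or with $\delta=e^{-a/\eps}$. For $0<m<1$ let
$S_m$ be the set of functions which are negative on a set of measure
greater than $m$, and let $c_0=\int_{-1}^1\sqrt{2V}=2\sqrt2/3$. The main
result, Theorem \ref{thm:main} with Corollary \ref{cor:action}, is that
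under \eqref{eq:regime}
\begin{equation}\label{eq:main}
-\eps\sqrt{\delta T}\,\log P_T(S_m)\to m\sqrt{c_0(4c_0-a)}
\end{equation}
and
\begin{equation}\label{eq:ratio}
\frac{-\eps\log P_T(S_m)}{I(S_m)}\to\sqrt{1-\frac{a}{4c_0}}.
\end{equation}
Thus the optimal value is the correct exponent for all subexponentially
large $T/\delta$, and it stops being correct exactly when $T/\delta$
becomes exponentially large. Corollary \ref{cor:ball} treats complete
transitions: for an $L^2$ ball about $\varphi_-$, formula \eqref{eq:main}
holds with $m=1$, up to a relative error bounded by the squared radius.

The formula can be read as follows. In units of $1/\eps$, a pair of walls
costs $4c_0$ to create. On the scale of the spacing between walls, each
of the two has about $\sqrt{T/\delta}$ distinguishable positions, and
this lowers the price to
\[
\gamma:=4c_0-a.
\]
Moving $n$ walls so that they sweep out the length $m$ costs
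$c_0m^2/(2n\delta T)$. Adding $n\gamma/2$ and minimizing over $n$ gives
\eqref{eq:main}, with $n$ of order $(\delta T)^{-1/2}\to\infty$. This
count suggests that \eqref{eq:main} holds for all $a<4c_0$, but our proof
needs a small $a_0$. We also do not treat $\delta T$ of order one, where
the number of walls stays bounded.

The competition between nucleation and propagation was described at the
level of the action in \cite{ERV,FHS,KORV}, and the sharp interface limit
of the one-dimensional minimal action was proved in \cite{KRT}. In these
works $\eps\to0$ is taken first. Joint limits are known in other
settings: \cite{BBP} gives a large deviation upper bound for the
Allen-Cahn equation with spatially smooth noise, and \cite{BDT} treats
the forced displacement of an interface in a spin system with Kac
interaction. For white noise, the typical motion of one wall on
polynomial time scales was found in \cite{BDP,Funaki95}. The competition
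between energy and entropy in the invariant measure on exponentially long
intervals was analyzed by Otto, Weber and Westdickenberg \cite{OWW}; see
also \cite{BBD}. Section \ref{sec:static} is a variant of their
estimates. Dynamical effects of entropy in large systems are discussed
heuristically and numerically in \cite{HL,RBS}. We are not aware of
earlier matching bounds for a finite time transition probability of
\eqref{eq:SPDE} in a joint limit such as \eqref{eq:regime}.

The main difficulty is that the walls move very slowly. On the scale of
the interface their speed is of order $\sqrt{\delta/T}$, which may be
exponentially smaller than the thermal fluctuations, so these cannot be
treated as an error term. We compare the solution on subintervals with
stationary reversible solutions, for which the drift of a wall cancels by
the forward-backward martingale decomposition of Lyons and Zheng
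\cite{LZ}. The comparison uses a feedback control of negligible cost, a
one-sided form of the asymptotic couplings in \cite{Hairer}. The local
estimates are then combined by a block argument based on monotonicity, in
the spirit of \cite{DS}.

\emph{Notation:} $\|\cdot\|$ is the $L^2$ norm, in space or in space-time
according to the argument. Limits are taken along \eqref{eq:regime} with
all auxiliary parameters fixed, and estimates hold far enough along the
sequence. The constants $c,C>0$ may change from line to line. The
\emph{cost} of an event is
$\Cost(\mathcal A)=-\eps\log\Prob(\mathcal A)$.

\emph{Outline:} Section \ref{sec:prel} collects comparison arguments, and
Section \ref{sec:static} contains the equilibrium estimates. The cost of
moving a wall is determined in Section \ref{sec:wall}, and the cost of
creating a pair of walls in Section \ref{sec:nucl}. The main theorem is
proved in Section \ref{sec:main}.

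\section{Preliminaries}\label{sec:prel}
From now on space and time are measured in units of $\delta$. With
$f(y)=y-y^3$, $L=1/\delta$ and $\tau=T/\delta$, the equation becomes
\begin{equation}\label{eq:scaled}
\varphi_t=\varphi_{xx}+f(\varphi)+\sqrt\eps\,\eta
\end{equation}
in $[0,\tau]\times[0,L]$. By \eqref{eq:regime} we have $\tau\to\infty$,
$\eps\log\tau\to a$, and
\[
N:=L/\sqrt\tau=(\delta T)^{-1/2}\to\infty.
\]
The initial state satisfies $0\le\varphi_+\le1$, and $\varphi_+(x)\to1$
when the distance from $x$ to $\{0,L\}$ tends to infinity. The energy of
a function on $\Real$ is
\begin{equation}\label{eq:MM}
\En(g)=\int\big(\tfrac12g_x^2+V(g)\big)dx\ge\int\sqrt{2V(g)}\,|g_x|\,dx.
\end{equation}
The wall at $\xi$ is $q_\xi(x)=\tanh((x-\xi)/\sqrt2)$, and
$\En(q_\xi)=\|q_\xi'\|^2=c_0$.

An interval is called \emph{long} if its length $R$ is such that
$R/\sqrt\tau$ has a finite positive limit. Then $R\to\infty$ and
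$R^2=e^{(a+o(1))/\eps}$. We define $\eta$ on $(0,\infty)\times\Real$, so
that \eqref{eq:scaled} can be solved with the same noise on different
intervals, always with Dirichlet data.

Put $\beta=10^{-2}$ and $\rho=10^{-4}$. An absolute constant
$\nu\in(0,\rho/100)$ is fixed in the proof of Lemma \ref{lem:static}, and
$B=1+4\nu$. The constant $a_0$ is chosen last. It is subject to finitely
many smallness conditions, all of which involve absolute constants only.

Let $p_t(x)$ be the heat kernel. Multiply it by a smooth cutoff which
equals one near the origin and is supported in $\{|t|,|x|<1\}$, and let
$U$ be the convolution of the product with $\sqrt\eps\,\eta$. Then
$U_t-U_{xx}=\sqrt\eps\,\eta+U^\flat$ with a smooth Gaussian field
$U^\flat$. Both fields are adapted and H\"older continuous, vanish at
$t=0$, and depend only on the noise within distance one in each variable.
A function $u$ solves \eqref{eq:scaled} exactly when $v=u-U$ solves
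\begin{equation}\label{eq:v}
v_t=v_{xx}+f(v+U)-U^\flat,
\end{equation}
to which the classical comparison principle applies. By Gaussian
concentration, on every unit square
\begin{equation}\label{eq:gauss}
\Prob\big(\max(|U|+|U^\flat|)>s\big)\le Ce^{-cs^2/\eps}.
\end{equation}
An interval $J$ is \emph{quiet} if $|U|+|U^\flat|\le\nu$ on
$[0,\tau]\times J$. For small $a_0$ there is an absolute $c_1>0$ such
that
\begin{equation}\label{eq:quiet}
\Prob(J\text{ is not quiet})\le e^{-c_1/\eps}\quad\text{for long }J.
\end{equation}

\begin{lemma}\label{lem:barrier}
Let $v$ solve \eqref{eq:v} in $[t_0,t_1]\times[x_-,x_+]$, where
$|U|+|U^\flat|\le\nu$. Let $d(x)=\min_\pm|x-x_\pm|$ and
$l\in[1-2\beta,1-\beta/4]$.
\begin{itemize}
\item[(a)] If $v\ge l$ on the parabolic boundary, then $v>l$ off it.
\item[(b)] $|v|\le1+2\nu+3/d(x)+(t-t_0)^{-1/2}$. The last term can be
omitted in the lower bound for $v$ if $v(t_0)\ge-1$, and in the upper
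bound if $v(t_0)\le1$. This part holds with any positive number in place
of $\nu$.
\item[(c)] If $v(t_0)\ge l$ and $v(t,x_\pm)\ge l-M_\pm$ with
$M_\pm\ge0$, then
\[
v\ge l-\sum_\pm M_\pm e^{2(t-t_0)-|x-x_\pm|}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Since $f(l+U)-U^\flat>0$, the constant $l$ is a strict subsolution, which
gives (a). The sum in (c) solves $y_t=y_{xx}+y$, and $f'\le1$, so the
right hand side in (c) is a subsolution. For (b), the function
$g=\sum_\pm\sqrt2/|x-x_\pm|+(t-t_0)^{-1/2}$ satisfies
$g_{xx}-g_t\le g^3$, with or without its last term. As
$f(-1-s)\ge2s+s^3$ for $s\ge0$, the function $-1-2\nu-g$ is a
subsolution. By symmetry $1+2\nu+g$ is a supersolution.
\end{proof}
We note also that constants below $-1-2\nu$ are subsolutions on quiet
intervals.

Adding a control $\alpha$ to the right hand side of \eqref{eq:scaled}
amounts to replacing $\eta$ by $\eta+\alpha/\sqrt\eps$. The next lemma
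converts controls into bounds on probabilities.

\begin{lemma}\label{lem:entropy}
Let $\omega$ be a random variable which is independent of $\eta$ and
known at time zero. Let $\mathcal A$ be an event for $\eta$ of positive
probability, let $Q=\Prob(\,\cdot\,|\mathcal A)$, and let $\alpha$ be an
adapted control. If $\mathcal B$ is an event for $(\omega,\eta)$, and
$(\omega,\eta+\alpha/\sqrt\eps)\in\mathcal B$ with $Q$-probability at
least $\lambda$, then
\[
\lambda\,\Cost(\mathcal B)\le\Big(\Cost(\mathcal A)^{1/2}
+\big(\tfrac12\Exp_Q\|\alpha\|^2\big)^{1/2}\Big)^2+\eps\log2.
\]
\end{lemma}
\begin{proof}
We use two consequences of Girsanov's theorem; see \cite{Follmer,Lehec}.
There is an adapted $\alpha_0$ such that $\eta-\alpha_0/\sqrt\eps$ is a
white noise under $Q$ and $\frac12\Exp_Q\|\alpha_0\|^2=\Cost(\mathcal A)$.
Furthermore, the law of a white noise plus an adapted drift has relative
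entropy at most half the expected squared norm of the drift. Since
$\omega$ keeps its law under $Q$, the $Q$-law of
$(\omega,\eta+\alpha/\sqrt\eps)$ has entropy at most
$\Exp_Q\|\alpha_0+\alpha\|^2/(2\eps)$ relative to the $\Prob$-law of
$(\omega,\eta)$. This entropy is at least
$-\lambda\log\Prob(\mathcal B)-\log2$.
\end{proof}

Our controls are built from the bounded Lipschitz function
\[
\Phi(y,z)=(y-z)_+\,(2-y^2-yz-z^2)_+.
\]
It satisfies
\begin{equation}\label{eq:Phi}
0\le\Phi(y,z)\le2(y-z)_+,\qquad
\Phi(y,z)=0\ \text{ if }z\ge0.9\text{ or }y\le-0.9,
\end{equation}
and $f(y)-f(z)-\Phi(y,z)\le-(y-z)$ for $y>z$. Suppose that $\psi$ and $u$
solve \eqref{eq:scaled} with additional forcing terms, and that the
forcing of $\psi$ minus the forcing of $u$ is $-\Phi(\psi,u)+\mathsf e$.
Then $w=(\psi-u)_+$ is a subsolution of a damped heat equation:
\begin{equation}\label{eq:w}
w_t\le w_{xx}-w+|\mathsf e|.
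\end{equation}

An event is \emph{increasing} if it is preserved when a nonnegative $L^2$
function is added to $\eta$. \emph{Decreasing} events are defined
likewise. By the comparison principle, lower bounds on a solution with
given data define increasing events.

\begin{lemma}\label{lem:FKG}
If $\mathcal A_1,\dots,\mathcal A_k$ are all increasing or all
decreasing, then
$\Prob(\bigcap\mathcal A_i)\ge\prod\Prob(\mathcal A_i)$.
\end{lemma}
\begin{proof}
Condition on the integrals of $\eta$ over finitely many disjoint dyadic
squares. The conditional probabilities of the events are monotone
functions of these independent variables, so Harris' inequality
\cite{Harris} applies. Refine the family of squares and use martingale
convergence.
\end{proof}

\section{The equilibrium measure}\label{sec:static}
Let $\Omega>0$ be the normalized ground state of
$H=-\frac\eps4\partial_y^2+\frac2\eps V$. It is even, and its eigenvalue
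$e_0$ is bounded as $\eps\to0$. Let $(X_x)_{x\in\Real}$ be the stationary
diffusion with marginal density $\Omega^2$ and transition density
$e^{-x(H-e_0)}(y,z)\Omega(z)/\Omega(y)$, and call its law $\mu$. Given
its values at the ends of an interval, $X$ is a Brownian bridge with
variance parameter $\eps/2$, weighted by $\exp(-\frac2\eps\int V)$.
Equation \eqref{eq:scaled} with these Dirichlet data is reversible with
respect to this conditional law \cite{Funaki83}.

We use the following results from \cite[Section 2]{Simon}. Locally
uniformly in $y$ and $z$, and for fixed $x>0$,
\begin{equation}\label{eq:simon}
\begin{aligned}
-\tfrac\eps2\log\Omega(y)&\to D(y):=\Big|\int_1^{|y|}\sqrt{2V}\,\Big|,\\
-\tfrac\eps2\log e^{-xH}(y,z)&\to\En_x(y,z),
\end{aligned}
\end{equation}
where $\En_x(y,z)$ is the least energy of a path from $y$ to $z$ on an
interval of length $x$. By the eigenvalue equation $\Omega$ decays at
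least at the rate $1/\eps$ for $|y|\ge2$, so $\Omega^2$ is exponentially
tight. Schilder's theorem and Varadhan's lemma then give the
\emph{local large deviation principle}: on a fixed compact interval $X$
satisfies a large deviation principle in the supremum norm, with speed
$1/\eps$. The rate function is good, and equals twice the least energy
$\En$ of an extension to $\Real$.

Put $Y=|X|$. By symmetry and the strong Markov property, $Y$ is a Markov
process, and given $Y$ the signs of the excursions of $X$ from zero are
independent and fair. The process $X$ remembers its sign over
exponentially long distances, but $Y$ forgets quickly. Reflections are
used for the same purpose in \cite{OWW}.

\begin{lemma}\label{lem:mixing}
For every $\zeta>0$ there is an $x_0$ with the following property. For
fixed $k$, if the events $E_1,\dots,E_k$ depend on $Y$ in compact
intervals at mutual distances at least $x_0$, then
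\[
e^{-k\zeta/\eps}\prod\mu(E_i)-e^{-9/\eps}\le\mu\Big(\bigcap E_i\Big)
\le e^{k\zeta/\eps}\prod\mu(E_i)+e^{-9/\eps}.
\]
\end{lemma}
\begin{proof}
Let $\Pi_x(y,z)$ be the transition density of $Y$ relative to its
invariant law. Choose $M$ with $\mu(Y_0>M)\le e^{-10/\eps}$. Up to the
additive errors we may require $Y\le M$ at the ends of all the intervals.
By the Markov property it is then enough to prove that
\begin{equation}\label{eq:Pi}
e^{-\zeta/\eps}\le\Pi_x(y,z)\le e^{\zeta/\eps}
\quad\text{for }x\ge x_0\text{ and }y,z\le M.
\end{equation}
Choose $M'>M$ with $\mu(Y_0>M')\le\frac12\mu(Y_0\ge M)$. By
\eqref{eq:MM}, $\min_\pm\En_x(y,\pm z)\to D(y)+D(z)$ locally uniformly as
$x\to\infty$. Hence \eqref{eq:simon} gives an $x_0$ for which
\eqref{eq:Pi} holds at $x=x_0$, with $\zeta/2$ and $M'$ in place of
$\zeta$ and $M$.

The upper bound extends to $x>x_0$, because the spectral theorem shows
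that $\Pi_x(y,z)^2\le\Pi_x(y,y)\Pi_x(z,z)$ and that $\Pi_x(y,y)$
decreases in $x$. For the lower bound write
$\Pi_x(y,z)=\Exp_y\Pi_{x_0}(Y_{x-x_0},z)$. One-dimensional diffusions are
stochastically monotone in the starting point, so for $y\le M$
\[
\Prob_y(Y_{x-x_0}>M')\le\mu(Y_0>M')/\mu(Y_0\ge M)\le\tfrac12.\qedhere
\]
\end{proof}
The additive error in Lemma \ref{lem:mixing} is negligible in all
applications below.

For a long interval $J=[0,R]$ we define three measures by conditioning
$\mu$:
\begin{align*}
\mu^{-+}&\quad\text{on}\quad -X_0,\ X_R\in[B,2],\\
\mu^{++}&\quad\text{on}\quad X_0,\ X_R\in[B,2],\\
\mu^{1}&\quad\text{on}\quad X_0,\ X_R\in[1,2].
\end{align*}
The corresponding \emph{stationary solution} of \eqref{eq:scaled} on $J$
starts from a sample of the measure, independent of the noise, and keeps
the boundary values of that sample. It is stationary and reversible.
Since $\mu(Y_0\in[1,2])=e^{-o(1)/\eps}$, Lemma \ref{lem:mixing} gives
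\begin{equation}\label{eq:mu1}
\mu^1\le e^{o(1)/\eps}\mu.
\end{equation}
Given $\theta>0$, a \emph{window} is a subinterval of
$[\theta R,(1-\theta)R]$ of length $\theta R$.

\begin{lemma}\label{lem:static}
Let $\nu$ and then $a_0$ be small enough. Let $J=[0,R]$ be long, fix
$\theta>0$, and let $\xi$ be the first zero of $X$ in $J$.
\begin{itemize}
\item[(a)] $\mu^{-+}(\max_J|X-q_\xi|>\rho)\le e^{-c/\eps}$ with an
absolute $c>0$.
\item[(b)] $\mu^{-+}(\xi\in W)\ge e^{-o(1)/\eps}$ for every window $W$.
\item[(c)] For $A\ge1$ and $s>0$ there is a $c(A,s)>0$, depending on
nothing else, such that
\[
\mu^{-+}\Big(\theta R\le\xi\le(1-\theta)R,\
\max_{|x-\xi|\le A}|X-q_\xi|>s\Big)\le e^{-c(A,s)/\eps}.
\]
\item[(d)] For disjoint windows $W_1,W_2$, let $\mathcal D$ be the set of
functions on $J$ which are bounded in modulus by $M$, are at most
$-1+\rho$ between the windows, and are at least $1-\rho$ outside the
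convex hull of the windows. With an absolute $M\ge2$,
\[
\mu^{++}(\mathcal D)\ge e^{-(\gamma+o(1))/\eps}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1.} We introduce three local events. Let $Z_j$ be the event
that $Y$ has a zero in $[j,j+1]$. Let $G_j$ be the event that
$|Y-1|\ge\rho/6$ somewhere in $[j,j+1]$. Let $F_j(A,s)$ be the event that
$Y$ has a zero $\xi'\in[j,j+1]$ with
$\max_{|x-\xi'|\le A}|Y-|q_{\xi'}||\ge s$. By \eqref{eq:MM}, a function
with a zero at $\xi'$ has energy at least $c_0$, with equality only if
its modulus is $|q_{\xi'}|$. The three events are closed, and $Z_j$
contains a neighborhood of a wall. The local large deviation principle
therefore gives
\begin{equation}\label{eq:local}
\begin{gathered}
\mu(Z_j)=e^{-(2c_0+o(1))/\eps},\qquad\mu(G_j)\le e^{-c_2/\eps},\\
\mu(F_j(A,s))\le e^{-(2c_0+c'(A,s))/\eps},
\end{gathered}
\end{equation}
with an absolute $c_2\in(0,1)$ and some $c'(A,s)\in(0,1)$.

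\emph{Step 2.} Let $E_\partial=\{Y_0,Y_R\in[B,2]\}$ and
$p_\partial=e^{-8D(B)/\eps}$. Then
$\mu(E_\partial)=p_\partial e^{o(1)/\eps}$, and $D(B)=O(\nu^2)$. Let $W'$
be the middle third of a window $W$. Apply the Bonferroni inequality to
events $Z_j$ spaced $x_0+1$ apart in $W'$. By Lemma \ref{lem:mixing} the
pair terms are negligible. Since $\zeta$ is arbitrary,
\begin{equation}\label{eq:zero}
\mu(Y\text{ has a zero in }W')=Re^{-(2c_0+o(1))/\eps}.
\end{equation}
By the same lemma, intersecting this event with $E_\partial$ multiplies
its probability by $p_\partial e^{o(1)/\eps}$.

Also $\mu(E_\partial\cap Z_j)\le p_\partial e^{-(2c_0-o(1))/\eps}$,
uniformly in $j$. This follows from Lemma \ref{lem:mixing} if $[j,j+1]$
is at distance at least $x_0$ from the ends of $J$. Otherwise we regard
the zero and the nearby end as one local event, whose energy is at least
$c_0+2D(B)$ by \eqref{eq:MM}. If $Y$ has a zero in $J$, the signs $(-,+)$
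at the ends have conditional probability $1/4$. So the event which
defines $\mu^{-+}$ has probability
\begin{equation}\label{eq:norm}
p_\partial R\,e^{-(2c_0+o(1))/\eps}.
\end{equation}

\emph{Step 3.} Take $x_0$ for $\zeta=c_2/4$, and take $A\ge x_0+3$ with
$q_0(A)\ge1-\rho/6$. If $Y$ has a zero in $J$ and
$\max_J|Y-|q_\xi||>\rho/3$, then some $F_j(A,\rho/3)$ occurs, or some
$Z_j\cap G_i$ with $|i-j|\ge x_0+1$ occurs. This has probability at most
$R^2e^{-(2c_0+c)/\eps}$, where $c$ is absolute and does not depend on
$\nu$. We fix $\nu$ so that $8D(B)\le\min(c,c_2)/4$, and require
$a_0\le\min(c,c_2)/4$. Division by \eqref{eq:norm} then gives (a), since
$\max_J|Y-|q_\xi||\le\rho/3$ and the signs at the ends imply
$\max_J|X-q_\xi|\le\rho$.

When the last inequality holds, all zeros in $J$ are within distance one
of $\xi$, so (b) follows from Step 2. When it holds, the event in (c)
implies $F_j(A,s/3)$ for some $j$ far from the ends of $J$. Now (c)
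follows from Lemma \ref{lem:mixing}, \eqref{eq:local} and
\eqref{eq:norm}. The factors $R$ and $p_\partial$ cancel here, so no
condition on $a_0$ depending on $A$ or $s$ arises.

\emph{Step 4.} By \eqref{eq:zero} and Lemma \ref{lem:mixing}, the event
that $E_\partial$ holds and $Y$ has zeros in both $W_1'$ and $W_2'$ has
probability $p_\partial R^2e^{-(4c_0+o(1))/\eps}$. The part of it on
which $|Y-1|>\rho$ somewhere in $J\setminus(W_1\cup W_2)$ has probability
at most $R^3e^{-(4c_0+c_2-o(1))/\eps}$. The part on which $\max_JY>M$ has
probability at most $e^{-9/\eps}$ for large $M$. Both parts are
negligible. On the rest, the signs $(+,-,+)$ have conditional probability
$1/8$. Dividing by $\mu(E_\partial)$ and using
$R^2=e^{(a+o(1))/\eps}$ gives (d).
\end{proof}

\section{Propagation of a wall}\label{sec:wall}
We begin with the stationary solution $\psi$ with law $\mu^{-+}$ on a
long interval $[0,R]$. Let $\xi(t)$ be the first zero of $\psi(t)$. Let
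$\mathcal T$ be the event that, for all $t,t'\le\tau$ with $|t-t'|\le1$,
\[
\max_{[0,R]}|\psi(t)-q_{\xi(t)}|\le10\rho
\quad\text{and}\quad|\xi(t)-\xi(t')|\le1.
\]
From now on $0<\theta<1/30$.

\begin{lemma}\label{lem:LZ}
There is a $c_\theta>0$, depending only on $\theta$, such that
$\Prob(\mathcal T^c)\le e^{-c_\theta/\eps}$ and the following holds. Let
$0<\Theta\le\tau$ and $\Delta\ge\theta R$. The event that, for some
$t\le\Theta$, both $\xi(0)$ and $\xi(t)$ lie in
$[\theta R,(1-\theta)R]$ and $|\xi(t)-\xi(0)|\ge\Delta$, has cost at
least
\[
\min\Big\{c_\theta,\ (1-\theta)\frac{c_0\Delta^2}{2\Theta}\Big\}-o(1).
\]
\end{lemma}
\begin{proof}
\emph{Step 1.} For small $a_0$, Lemma \ref{lem:static}(a) and
\eqref{eq:quiet} show that, outside an event of probability
$e^{-c/\eps}$, the interval is quiet and $|\psi(j)-q_{\xi(j)}|\le\rho$ at
all integer times $j\le\tau$. Since $f'\le1$, the maximum principle for
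$\psi-U-q_{\xi(j)}$ then gives
$|\psi(t)-q_{\xi(j)}|\le e\rho+11\nu\le3\rho$ for $j\le t\le j+1$. Hence
$|\xi(t)-\xi(j)|\le5\rho$, and $\mathcal T$ holds.

\emph{Step 2.} We replace $\xi$ by a smooth functional. Let $s>0$ be
small, depending on $\theta$. Choose a smooth even probability density
$\chi$, supported in some $[-A,A]$, with
$\|\chi-q_0'/2\|_{W^{1,1}}\le s$. Choose a smooth nonincreasing $\Psi$
which is $1$ on $(-\infty,-s]$ and $0$ on $[s,\infty)$. Put
\[
F(g)=\int_{\theta R/2}^{(1-\theta/2)R}\Psi(\chi*g)\,dx.
\]
Suppose that $|g-q_\xi|\le10\rho$. Since
$(\chi*q_\xi)'(\xi)=c_0/2+O(s)$, the set $\{|\chi*g|\le s\}$ lies within
$1/10$ of $\xi$, and in that neighborhood $(\chi*g)'\ge1/3$. Therefore
$F(g)=\xi-\theta R/2+O(1)$ if $\xi\in[\theta R,(1-\theta)R]$. The $L^2$
gradient of $F$ vanishes if $\xi\notin[\theta R/4,(1-\theta/4)R]$, and
otherwise Young's inequality gives
\[
\|\nabla F(g)\|\le\|\chi\|\int|\Psi'(\chi*g)|\,dx
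\le\frac{\|\chi\|}{\min_{\{|\chi*g|\le s\}}(\chi*g)'}\le2.
\]
If in addition $|g-q_\xi|\le s$ within distance $A+1$ of $\xi$, then the
denominator is $c_0/2+O(s)$. As $\|\chi\|^2=c_0/4+O(s)$, we get
$\|\nabla F(g)\|^2\le1/c_0+O(s)$ in this case.

By Lemma \ref{lem:static}(c), stationarity and Markov's inequality, the
fraction of times in $[0,\Theta]$ at which
$\xi\in[\theta R/4,(1-\theta/4)R]$ and the additional condition fails
exceeds $s$ with probability at most $s^{-1}e^{-c(A+1,s)/\eps}$. So,
outside an event of probability $e^{-c_\theta/\eps}$, the event
$\mathcal T$ holds and
\begin{equation}\label{eq:QV}
\int_0^\Theta\|\nabla F(\psi(t))\|^2dt\le(1/c_0+Cs)\Theta,
\end{equation}
with an absolute $C$.

\emph{Step 3.} By It\^o's formula, $F(\psi(t))-F(\psi(0))$ is the time
integral of a function of $\psi$ plus a martingale $\mathcal M_t$ with
quadratic variation $\eps\int_0^t\|\nabla F\|^2$. The process
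$\psi(\Theta-t)$ has the same law, and gives a martingale
$\hat{\mathcal M}$ in its own filtration. As in \cite{LZ}, the time
integrals cancel when the two formulas are subtracted:
\[
2\big(F(\psi(t))-F(\psi(0))\big)
=\mathcal M_t-(\hat{\mathcal M}_\Theta-\hat{\mathcal M}_{\Theta-t}).
\]
On $\mathcal T$, the event in the lemma thus forces one of the two
martingales to oscillate by $\Delta-O(1)$. Each is a time changed
Brownian motion. A Brownian motion oscillates by $y$ on $[0,t]$ with
probability at most $4e^{-y^2/(2t)}$. Using \eqref{eq:QV} with $s$ small
finishes the proof.
\end{proof}

This estimate is now transferred to an event which depends only on the
noise near a given interval.

\begin{definition}\label{def:cross}
Let $J=[x_-,x_+]$ have length $R$, and let $0\le t_0<t_1\le\tau$. Let $v$
solve \eqref{eq:v} in $[t_0,t_1]\times J$ with $v=1-\beta$ at $t=t_0$ and
at $x_+$, and with $v=-1-3\nu$ at $x_-$. Call $x_+-\theta R$ the
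\emph{sentinel}. We say that $J$ is \emph{crossed} from the left in
$[t_0,t_1]$ if $J$ is quiet and $v\le1-\beta$ at the sentinel at some
time in $[t_0+20,t_1]$. Crossing from the right is the mirror image.
\end{definition}

\begin{thm}\label{thm:cross}
If $J$ is long, the event that it is crossed in $[t_0,t_1]$ has cost at
least
\[
\min\Big\{c_\theta,\ (1-9\theta)\frac{c_0R^2}{2(t_1-t_0)}\Big\}-o(1).
\]
\end{thm}
\begin{proof}
Let $J=[0,R]$, count time from $t_0$, and work on the event $\mathcal A$
of a crossing from the left. Let $u=v+U$, and let $t_*$ be the first time
$t\ge20$ at which $v\le1-\beta$ at the sentinel. Lemma
\ref{lem:barrier}(c) gives $v\ge1-\beta-3e^{2t-x}$. In particular
$v\ge1-2\beta$ at the sentinel up to time $t_*$. By Lemma
\ref{lem:barrier}(a) the same holds to the right of the sentinel. Hence,
for $t\le t_*$,
\begin{equation}\label{eq:support}
u(t,x)<0.9\quad\Longrightarrow\quad x\le\min\{2t+4,(1-\theta)R\}.
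\end{equation}

Let $\omega$ have the law $\mu^{-+}$ conditioned on
$\xi\in[\theta R,2\theta R]$ and $|X-q_\xi|\le\rho$. By Lemma
\ref{lem:static} this law has density at most $e^{o(1)/\eps}$ relative to
$\mu^{-+}$. Let $\psi$ start from $\omega$, keep its boundary values, and
be subject to the control $\alpha=-\Phi(\psi,u)$ until $t_*$. The
function $w=(\psi-u)_+$ is at most one on the parabolic boundary. It
vanishes at $x=0$, and initially for $x\le\theta R$. By \eqref{eq:w},
\[
w\le e^{-t/2}\min\{1,e^{(x-\theta R)/2}\}+e^{x-R}
\quad\text{for }t\le t_*.
\]
On the set in \eqref{eq:support} this is at most $Ce^{-\theta R/4}$. So
\eqref{eq:Phi} gives $\|\alpha\|^2\le C\tau Re^{-\theta R/2}=o(1)$.

At the sentinel,
$\psi(t_*)\le1-\beta+\nu+e^{-10}+o(1)\le1-\beta/2$. Let $\mathcal B$ be
the event that the uncontrolled solution started from $\omega$ is at most
$1-\beta/2$ at the sentinel at some time $t\le t_1-t_0$. On
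$\mathcal B\cap\mathcal T$ the zero $\xi(t)$ comes within a bounded
distance of the sentinel or passes it. It therefore travels from
$[\theta R,2\theta R]$ to $[(1-2\theta)R,(1-\theta)R]$. Lemma
\ref{lem:LZ} with $\Delta=(1-4\theta)R$ gives the stated bound for
$\Cost(\mathcal B)$. Lemma \ref{lem:entropy} with $\lambda=1$ transfers
it to $\Cost(\mathcal A)$.
\end{proof}

The next theorem shows that the constant $c_0/2$ is attained. The idea is
to let a stationary wall live in a moving frame, and to make the solution
follow it.

\begin{thm}\label{thm:push}
Let $J=[0,R]$ be long and $R/2\le x_1\le(1-4\theta)R$. Let $u$ solve
\eqref{eq:scaled} on $J$ with constant boundary values which are at least
one. Suppose that $u(0)\ge-M$ on $J$ and $u(0)\ge1-\rho$ on $[x_1,R]$.
Then, uniformly in these data,
\[
\Cost\big(u\ge0.9\text{ on }[\tau-R,\tau]\times[R/2,R]\big)
\le\frac{c_0(x_1-R/2+4\theta R)^2}{2\tau}+o(1).
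\]
\end{thm}
\begin{proof}
\emph{Step 1.} Let $\kappa=(x_1-R/2+4\theta R)/\tau$, so that
$\kappa=O(1/R)$ and $\kappa^2\tau=O(1)$. The sheared field
$\eta(t,x-\kappa t)$ is a white noise for the same filtration. Let $\psi$
be the stationary solution on $[0,2R]$ with law $\mu^{-+}$ which it
drives, conditioned on $\xi(0)\in[x_1+\theta R,x_1+2\theta R]$. The
conditioning increases probabilities by at most a factor
$e^{o(1)/\eps}$. By Lemma \ref{lem:LZ} and \eqref{eq:quiet}, with
probability $1-o(1)$ the event $\mathcal T$ holds, $J$ is quiet, and
$|\xi(t)-\xi(0)|\le\theta R/2$ for all $t\le\tau$. The control and the
function $z$ below are set to zero after the first time at which one of
these conditions fails, and we argue up to that time.

Put $\tilde\psi(t,x)=\psi(t,x+\kappa t)$ and
$\tilde\xi(t)=\xi(t)-\kappa t$. In $J$ the function $\tilde\psi$ solves
\eqref{eq:scaled}, with the original noise, and with the additional term
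\[
\kappa\tilde\psi_x=\kappa q'_{\tilde\xi}+\kappa z_x,\qquad
z=(\tilde\psi-q_{\tilde\xi})1_J.
\]
The distribution $z_x$ is removed by the corrector
\[
y(t)=\kappa\int_0^te^{-(t-t')}\,\partial_xp_{t-t'}*z(t')\,dt',
\]
which is $O(\kappa)$ and solves $y_t=y_{xx}-y+\kappa z_x$. Then
$\hat\psi=\tilde\psi-y$ solves \eqref{eq:scaled} with the forcing
$\kappa q'_{\tilde\xi}+\mathsf e$, where
$\mathsf e=f(\tilde\psi)-f(\hat\psi)+y=O(|y|)$.

\emph{Step 2.} We apply to $u$ the nonnegative control
\[
\alpha=\kappa q'_{\tilde\xi}+\Phi(\hat\psi,u).
\]
We have $R/4\le\tilde\xi\le(1-\theta)R$. So $w=(\hat\psi-u)_+$ vanishes
at $x=0$ and is at most $\beta$ at $x=R$. By \eqref{eq:w},
\begin{equation}\label{eq:wpush}
w\le(M+2)e^{-t}+\beta e^{x-R}+\kappa\,\Gamma*|z|,
\end{equation}
where $\Gamma\ge0$ is a fixed integrable kernel on
$(0,\infty)\times\Real$ and the convolution is in space-time. For
$t\ge\tau-R$ we have $\tilde\xi\le R/2-\theta R$. Thus the controlled
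solution satisfies the desired inequality with probability $1-o(1)$.

\emph{Step 3.} The first term of the control satisfies
$\frac12\|\kappa q'_{\tilde\xi}\|^2\le c_0\kappa^2\tau/2$. By Lemma
\ref{lem:entropy}, with $\mathcal A$ the sure event, it remains to show
that $\Exp\|\Phi(\hat\psi,u)\|^2=o(1)$.

Let first $t\le\theta R/10$. Since $\alpha\ge0$, Lemma
\ref{lem:barrier}(c) on $[x_1,R]$ gives $u\ge0.9$ for
$x\ge x_1+\theta R/4$. For the other $x$ we have $\hat\psi\le-0.9$. So
$\Phi$ vanishes by \eqref{eq:Phi}.

For later times $w\le2\beta$. Then $\Phi\ne0$ implies
$|\hat\psi|<0.92$, and so $|x-\tilde\xi|\le3$. By \eqref{eq:wpush},
\[
\Exp\|\Phi\|^2\le o(1)+C\kappa^2\int_0^\tau
\Exp\sup_{|x-\tilde\xi(t)|\le3}(\Gamma*|z|)^2(t,x)\,dt.
\]
As $|z|\le1$, the part of $\Gamma$ outside $[0,A]\times[-A,A]$
contributes arbitrarily little when $A$ is large. The other part only
involves $z(t',x')$ with $t-A\le t'\le t$ and
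$|x'-\tilde\xi(t')|\le2A+5$. By Lemma \ref{lem:static}(c) and
stationarity, the maximum of $|z(t',x')|$ over these $x'$ tends to zero
in probability, uniformly in $t'$. The last integral is therefore
$o(\tau)$, as required.
\end{proof}

\section{Nucleation}\label{sec:nucl}
A droplet of the negative phase is created by reversing in time a path
along which it is removed.

\begin{thm}\label{thm:droplet}
Let $R/\sqrt\tau\to r>0$ and $0<m<1$. Let $u$ solve \eqref{eq:scaled} on
$J=[0,R]$ with initial and boundary values $B$. The event that
$u(\tau)\le-1/2$ on the centered subinterval of length $mR$ has cost at
most $\gamma+c_0m^2r^2/4+o(1)$.
\end{thm}
\begin{proof}
Let $\theta<(1-m)/10$. Let $W_1,W_2$ be the windows adjacent to the
centered subinterval, and let $\mathcal D$ be as in Lemma
\ref{lem:static}(d). Let $\psi$ be the stationary solution with law
$\mu^{++}$. For an initial value in $\mathcal D$, Theorem \ref{thm:push}
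with $x_1=(1+m)R/2+\theta R$ applies to the right half of $J$, and its
mirror image applies to the left half. The two events are increasing. By
Lemmas \ref{lem:FKG} and \ref{lem:static}(d),
\[
\Cost\big(\psi(0)\in\mathcal D,\
\psi\ge0.9\text{ on }[\tau-R,\tau]\times J\big)
\le\gamma+c_0(m/2+5\theta)^2r^2+o(1).
\]
By reversibility the same bound holds for
\[
\mathcal A=\{\psi\ge0.9\text{ on }[0,R]\times J,\
\psi(\tau)\in\mathcal D\}.
\]
It thus holds for some deterministic initial value of $\psi$, with
boundary values at least $B$. We fix this value, so that $\mathcal A$ is
an event for the noise.

Apply the control $\alpha=-\Phi(u,\psi)$ to $u$. On $\mathcal A$,
\eqref{eq:w} gives $(u-\psi)_+\le e^{-t}$, and $\alpha=0$ for $t\le R$ by
\eqref{eq:Phi}. Hence $\|\alpha\|^2\le2Re^{-2R}$, and $u(\tau)\le-1/2$
between the windows. Use Lemma \ref{lem:entropy} and let $\theta\to0$.
\end{proof}

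For the opposite inequality we show that a disturbance of the positive
phase cannot persist at a cost below $\gamma$. Given an integer $n$, the
\emph{grid times} are $\tau_i=i\tau/n$, $0\le i\le n$.

\begin{lemma}\label{lem:reset}
For every $\zeta>0$ there is an integer $k_0=k_0(\zeta)$ with the
following property. Let $\psi$ be the stationary solution with law
$\mu^1$ on a long interval $J$, and let $n$ be fixed. The event that
$\min_J\psi\le1-\beta/2$ at $k_0$ given consecutive grid times has cost
at least $\gamma-\zeta$.
\end{lemma}
\begin{proof}
We may take $\zeta<c_2/4$ and prove the bound $\gamma-4\zeta$.

\emph{Step 1.} Let $g$ solve $g_t=g_{xx}+f(g)$ on $\Real$, with
$g(0)\le1$, $1-g(0)\in H^1$ and $\En(g(0))\le2c_0-\zeta/2$. We claim that
$g(t_*)\ge1-\beta/8$ at a time $t_*$ which depends only on $\zeta$. The
energy decreases, so by \eqref{eq:MM} $\min g(t)$ stays bounded away from
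$-1$. Integrating $(\frac12g_x^2-V(g))_x=g_xg_t$ up to a minimum point
gives
\[
V(\min g)\le\|g_x\|\,\|g_t\|\le2\|g_t\|.
\]
Since $\int\|g_t\|^2dt\le2c_0$, the minimum reaches $1-\beta/8$ within a
bounded time. It then stays above this level by comparison.

\emph{Step 2.} Choose $\zeta_1\in(0,1)$ with
$2\int_{-1+\zeta_1}^1\sqrt{2V}\ge2c_0-\zeta$, and take $x_0$ from Lemma
\ref{lem:mixing}. For $s,A>0$, to be chosen in Step 3, let $\mathcal G$
be the set of functions $\omega$ on $J$ with boundary values at least one
such that
\begin{itemize}
\item[(i)] $\omega>-1+\zeta_1$, and any two zeros of $\omega$ are within
distance $x_0+2$;
\item[(ii)] the set $\Sigma=\{\omega\le1-\beta/4\}$ is covered by $K$
unit intervals;
\item[(iii)] for every integer $j\in J$ there is a $g_j$ with
$\En(g_j)\le2c_0-\zeta$ and $|\omega-g_j|<s$ on $J\cap[j-A,j+A]$.
\end{itemize}
We claim that, for a suitable $K=K(\zeta)$,
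\begin{equation}\label{eq:G}
\mu^1(\mathcal G^c)\le e^{-(\gamma-3\zeta)/\eps}.
\end{equation}
By \eqref{eq:mu1} we may compute with $\mu$. Two distant zeros have
probability at most $R^2e^{-(4c_0-2\zeta-o(1))/\eps}$, where $R=|J|$. Any
other failure of (i) gives two nearby zeros with a value at most
$-1+\zeta_1$ between them. This, like a failure of (iii), implies one of
$O(R)$ closed local events of energy at least $2c_0-\zeta$. If (i) holds
and (ii) fails with $K$ large, then $K_0=\lceil10/c_2\rceil$ of the
events $G_j$ in \eqref{eq:local} occur at mutual distances at least
$x_0$. Since $a_0,\zeta\le c_2/4$, this has probability at most
$2e^{-5/\eps}$. As $4c_0<5$, \eqref{eq:G} follows.

\emph{Step 3.} Let $\psi(0)=\omega\in\mathcal G$ and $v=\psi-U$. Suppose
that $J$ is quiet, and that $|U|+|U^\flat|\le s$ up to time $t_*$ within
distance $2A$ of $\Sigma$. By (ii), \eqref{eq:gauss} and
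\eqref{eq:quiet}, this fails with probability at most $e^{-c_3/\eps}$,
where $c_3=c_3(s)>0$. Note that $v\ge-2$. We show that
$v(t_*)\ge1-\beta/3$ on $J$ if first $s$ is small and then $A$ is large,
both depending only on $\zeta$.

If $x$ is farther than $A/8$ from $\Sigma$, this follows from Lemma
\ref{lem:barrier}(c) on $J\cap[x-A/8,x+A/8]$ with $l=1-\beta/4$.
Otherwise take an integer $j\in J$ with $|j-x|\le1$. If $j+A\in J$, the
energy bound gives a point $y_+\in[j+A/2,j+A]$ where $g_j$ is within $s$
of $\pm1$. By (i) the sign is $+$ when $2s<\zeta_1$. If $j+A\notin J$,
let $y_+$ be the right end of $J$. In both cases $g_j(y_+)\ge1-s$. Define
$y_-$ in the same way.

Extend $\min(g_j,1)$ from $[y_-,y_+]$ to $\Real$ by joining it linearly
to the constant one over unit intervals. This adds $O(s^2)$ to the
energy, so the extension is an admissible $g(0)$ in Step 1. On
$[y_-,y_+]$ the function $w=(g-v)_+$ satisfies $w_t\le w_{xx}+w+Cs$ and
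$w(0)\le s$. At a point $y_\pm$ which is an end of $J$ we have $w\le s$.
At any other point $y_\pm$ we have $w\le3$ and $|y_\pm-x|\ge A/2-1$.
Hence
\[
w(t_*,x)\le Cse^{t_*}+6e^{2t_*+1-A/2}\le\beta/8,
\]
which proves the claim. By Lemma \ref{lem:barrier}(a), $v\ge1-\beta/3$
also at all later times. In particular
$\min_J\psi(\tau/n)>1-\beta/2$.

\emph{Step 4.} By stationarity and the Markov property at the grid times,
the event in the lemma has probability at most
$k_0\mu^1(\mathcal G^c)+e^{-(k_0-1)c_3/\eps}$. Take $k_0\ge1+5/c_3$.
\end{proof}

\begin{thm}\label{thm:persist}
For every $\zeta>0$ there is an integer $k=k(\zeta)$ with the following
property. Let $J\subset[0,L]$ be a long interval whose distance to
$\{0,L\}$ tends to infinity. Let its two \emph{end pieces} each be a
fixed positive fraction of $J$, and let $n$ be fixed. Let $v$ solve
\eqref{eq:v} on $J$ with $v(0)=\varphi_+$ and boundary values $1-\beta$.
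Given $k$ consecutive positive grid times, let $\mathcal A$ be the event
that
\begin{itemize}
\item[(i)] the end pieces are quiet, and $v\ge1-\beta$ on them up to the
last of these times;
\item[(ii)] $\min_Jv<1-\beta$ at each of these times.
\end{itemize}
Then $\Cost(\mathcal A)\ge\gamma-\zeta-o(1)$.
\end{thm}
\begin{proof}
\emph{Step 1.} Call a unit lattice square which meets $[0,\tau]\times J$
\emph{loud} if $|U|+|U^\flat|>\nu$ somewhere in it. By \eqref{eq:gauss}
and the finite range of dependence, there is an absolute integer $K$ such
that, outside an event of probability $e^{-5/\eps}$, there are at most
$K$ loud squares and $|U|+|U^\flat|\le K$ on them. We may therefore add
these conditions to $\mathcal A$. Let $k=(K+1)k_0(\zeta)$. Among our grid
times there are then $k_0$ consecutive ones which meet no loud square.

\emph{Step 2.} Put $u=v+U$ and $y=(1-\beta-v)_+$. The function $y$
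vanishes on the parabolic boundary. Where $y>0$,
\[
y_t=y_{xx}-z(1-z)(2-z)+U^\flat,\qquad z=\beta+y-U.
\]
The cubic term is at most $z/4$ for $z\ge0$, and at most $-3z/4$ for
$0\le z\le1/2$. It follows that
$y_t\le y_{xx}+y/3+C1_{\mathrm{loud}}$. Multiplication by $y$ and
Gr\"onwall's lemma give $\|y(t)\|^2\le Ce^t$. Therefore, on $\mathcal A$,
\begin{equation}\label{eq:size}
|\{x\in J:u(t,x)<0.9\}|\le Ce^t.
\end{equation}

\emph{Step 3.} Let $\omega$ have the law $\mu^1$ conditioned on
$|X-1|\le\rho$ on $J$. By \eqref{eq:mu1} and \eqref{eq:local} this
condition has probability $1-o(1)$. By \eqref{eq:mu1}, \eqref{eq:simon}
and the convergence $\varphi_+\to1$,
\begin{equation}\label{eq:close}
\max_{x\in J}\Exp\big(\omega(x)-\varphi_+(x)\big)^2=o(1).
\end{equation}
Let $\psi$ start from $\omega$, keep its boundary values, and be subject
to the control $\alpha=-\Phi(\psi,u)$ up to the last of our grid times.
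If $d(x)$ is the distance to the ends of $J$, then \eqref{eq:w} gives, on
$\mathcal A$,
\begin{equation}\label{eq:wpers}
(\psi-u)_+\le e^{-t}p_t*\big(|\omega-\varphi_+|1_J\big)+2e^{-d(x)}.
\end{equation}
The control is supported in $\{u<0.9\}$, which avoids the end pieces.
Under $Q=\Prob(\,\cdot\,|\mathcal A)$ this set is independent of
$\omega$. So \eqref{eq:size}, \eqref{eq:close} and \eqref{eq:wpers} give
\[
\Exp_Q\|\alpha\|^2\le o(1)\int_0^\infty e^{-2t}e^t\,dt
+C\tau|J|e^{-c|J|}=o(1).
\]
At each of the $k_0$ times found in Step 1, $u\le1-\beta+\nu$ at some
point outside the end pieces. By \eqref{eq:wpers},
$\min_J\psi\le1-\beta/2$ at these times. There are at most $k$ choices
for these times, so Lemmas \ref{lem:reset} and \ref{lem:entropy} finish
the proof.
\end{proof}

\section{The transition probability}\label{sec:main}
Let $S_m^\pm$ be the set of continuous functions which are at most
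$\pm1/2$ on at least the fraction $m$ of the interval. Thus
$S_m^-\subset S_m^+$.

\begin{thm}\label{thm:main}
There is an absolute constant $a_0>0$ such that, for every $m\in(0,1)$
and along every sequence of parameters satisfying \eqref{eq:regime},
\[
-\eps\sqrt{\delta T}\,\log P_T(S_m^\pm)\to m\sqrt{c_0(4c_0-a)}.
\]
\end{thm}

We first give the idea of the upper bound on the probability. The
interval is cut into boxes which are much shorter than the optimal
spacing between walls. A box with unusual noise is then more expensive
than its share of the total cost. In the other boxes the negative phase
can only arrive from a neighbor, so they form chains which start at
nucleation events. Each such event feeds at most two chains, and each
chain has to be completed within the time $\tau$.

\begin{proof}
We bound the cost of $\{\varphi(\tau)\in S_m^-\}$ from above in Step 1,
and the cost of $\{\varphi(\tau)\in S_m^+\}$ from below in Steps 2--6.

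\emph{Step 1.} Let $m<m'<1$, $r=2\sqrt{\gamma/c_0}/m'$ and
$R=r\sqrt\tau$. Consider the points $iR$, $1\le i\le L/R-1$. By Lemma
\ref{lem:barrier}(b) and \eqref{eq:quiet}, each of the events
$\{\varphi(t,iR)\le B\text{ for }t\le\tau\}$ has probability at least
$1/2$. If they all occur, then between consecutive points $\varphi$ lies
below the solution $u$ of Theorem \ref{thm:droplet}. The event in that
theorem, with $m'$ in place of $m$, has cost at most $2\gamma+o(1)$. All
these events are decreasing. By Lemma \ref{lem:FKG} their intersection
has cost at most
\begin{equation}\label{eq:lower}
(2\gamma+o(1))L/R=\big(m'\sqrt{c_0\gamma}+o(1)\big)N.
\end{equation}
On the intersection, $\varphi(\tau)\le-1/2$ on a fixed union of intervals
of length $m'R$ which covers the fraction $m'-o(1)$ of $[0,L]$. Let
$m'\downarrow m$.

\emph{Step 2.} We now fix $\theta$ and choose the other parameters in the
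following order. Put
\[
c_*=\tfrac12\min(c_1,c_\theta),\qquad p_0=\max(4,12\gamma/c_*),
\]
and let $k=k(\theta\gamma)$ be given by Theorem \ref{thm:persist}. Take
$r>0$ so small that $h=r\sqrt{c_0\gamma}$ satisfies
\begin{equation}\label{eq:h}
h\le c_*/24,\qquad h(p_0+4)\le\theta\gamma.
\end{equation}
Take $n$ so large that
\begin{equation}\label{eq:n}
\frac{c_0r^2n}{4(k+1)}\ge c_\theta,\qquad\frac{3\gamma}{2n}\le\theta h.
\end{equation}

Divide $[0,L]$ into closed \emph{boxes} of equal length $R$, with
$R/\sqrt\tau\to r$. For a union $\Lambda$ of consecutive boxes, let
$\Lambda^\circ$ be the closed interval obtained by removing the length
$\theta R$ at each end. We say that a box $\Lambda$ is crossed if
$\Lambda^\circ$ is. This event depends only on the noise in $\Lambda$. By
Theorem \ref{thm:cross}, crossing a box in a given grid interval of
duration $\Theta$ has cost at least
\begin{equation}\label{eq:boxcost}
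\min\Big\{c_\theta,(1-13\theta)\frac{c_0r^2\tau}{2\Theta}\Big\}-o(1)
\ge(1-13\theta)\Big(h-\frac{\gamma\Theta}{2\tau}\Big)-o(1),
\end{equation}
by the inequality between the arithmetic and geometric means.

A box is \emph{bad} if it is the first or the last one, if it is not
quiet, or if it is crossed in some $[\tau_i,\tau_{i'}]$ with
$i'-i\le k+1$. By \eqref{eq:quiet}, \eqref{eq:n} and \eqref{eq:boxcost},
every box except the first and the last is bad with probability at most
$e^{-c_*/\eps}$. Whether a box is bad depends only on the noise within
distance one of it.

A \emph{block} is a maximal run of consecutive boxes each of which is bad
or next to a bad box. Boxes which belong to no block are \emph{free}. A
block is \emph{interior} if it contains neither $0$ nor $L$. The first
and last boxes of an interior block are not bad, and we call them its
\emph{flanks}. An interior block of $p$ boxes contains at least $p/6$
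pairwise nonadjacent bad boxes. For the other blocks the same holds with
$p/6-1$, not counting the first and last box of $[0,L]$.

\emph{Step 3.} Let $\Lambda$ be a possible interior block with at most
$p_0$ boxes. Its two sentinels are those for crossing the flanks
outwards. Let $v_\Lambda$ solve \eqref{eq:v} on $\Lambda^\circ$ with
initial value $\varphi_+$ and boundary values $1-\beta$. We say that
$\Lambda$ \emph{nucleates} if the parts of the flanks in $\Lambda^\circ$
are quiet, neither flank is crossed in a grid interval with
$i'-i\le k+1$, and $v_\Lambda\le1-\beta$ at a sentinel at some time in
$[0,\tau]$. This depends only on the noise in $\Lambda$. We claim that
\begin{equation}\label{eq:nucl}
\Cost(\Lambda\text{ nucleates})\ge(1-\theta)\gamma-o(1).
\end{equation}

Let $t_*$ be the first such time, and let $\Lambda_1$ be the flank where
it occurs. Up to $t_*$ we have $v_\Lambda\ge1-\beta$ between the
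sentinels and the nearby ends of $\Lambda^\circ$, by Lemma
\ref{lem:barrier}(a). At the inner end of $\Lambda_1^\circ$ we have
$v_\Lambda\ge-1-3\nu$, by part (b) of that lemma. Part (c), with
$l=1-\beta/2$, shows that $t_*\ge20$. Let
$\tau_j\le t_*-20<\tau_{j+1}$.

Suppose that $v_\Lambda(\tau_i)\ge1-\beta$ on $\Lambda^\circ$ for some
$i\ge0$ with $j-k<i\le j$. Then $v_\Lambda$ lies above the solution in
Definition \ref{def:cross} started at $\tau_i$. So $\Lambda_1$ is crossed
in $[\tau_i,\tau_{\min(j+2,n)}]$, which is excluded. Since
$v_\Lambda(0)\ge1-\beta$, we conclude that $j\ge k$ and that
$\min v_\Lambda(\tau_i)<1-\beta$ for $j-k<i\le j$. Theorem
\ref{thm:persist} gives \eqref{eq:nucl}.

\emph{Step 4.} A block is a \emph{source} if it is not interior, has more
than $p_0$ boxes, or nucleates. The interval between two consecutive
sources is a \emph{gap}. Let $v=\varphi-U$ and
\[
\sigma(x)=\inf\{t\le\tau:v(t,x)\le1-\beta\}\in[0,\tau]\cup\{\infty\}.
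\]
We claim that
\begin{equation}\label{eq:quasi}
\sigma(y)\ge\min\{\sigma(x),\sigma(x')\}
\end{equation}
whenever $x<y<x'$ lie in free boxes of the same gap.

Remove from $[x,x']$ the open interval between the two sentinels of each
block. What remains is a finite union $\mathcal K$ of closed quiet
intervals, and $y\in\mathcal K$. The minimum $t_*$ of $\sigma$ on
$\mathcal K$ is attained and positive. Suppose that it is less than both
$\sigma(x)$ and $\sigma(x')$. We have $v\ge1-\beta$ on
$[0,t_*]\times\mathcal K$. By Lemma \ref{lem:barrier}(a) the minimum is
attained at an end of a component of $\mathcal K$, hence at a sentinel of
some block $\Lambda$. The ends of $\Lambda^\circ$ belong to $\mathcal K$,
so $v\ge v_\Lambda$ up to time $t_*$. Then $\Lambda$ nucleates, which is
impossible in a gap. This proves \eqref{eq:quasi}.

\emph{Step 5.} By \eqref{eq:quasi} every gap has a point $x_*$ such that,
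on its free boxes, $\sigma$ is nondecreasing to the left of $x_*$ and
nonincreasing to the right. Call a free box \emph{active} if it does not
contain $x_*$ and $\sigma$ is finite throughout it. In each gap at most
four inactive free boxes contain a point with $\sigma<\infty$.

Let $\Lambda=[x,x+R]$ be an active box to the left of $x_*$. Let $\tau_i$
be the last grid time not exceeding $\sigma(x)-20$, or zero if there is
none. Let $\tau_{i'}$ be the first grid time not less than $\sigma(x+R)$.
Let $t_*$ be the value of $\sigma$ at the sentinel for crossing from the
left. By monotonicity of $\sigma$, we have $v\ge1-\beta$ on $\Lambda$ at
time $\tau_i$, and at the right end of $\Lambda^\circ$ up to time $t_*$.
At the left end of $\Lambda^\circ$ we have $v\ge-1-3\nu$, by Lemma
\ref{lem:barrier}(b). Also $\tau_i+20\le t_*\le\tau_{i'}$, where for
$\sigma(x)<20$ the first inequality follows from Lemma
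\ref{lem:barrier}(c) as in Step 3. By comparison, $\Lambda$ is crossed
from the left in $[\tau_i,\tau_{i'}]$, and
\[
\tau_{i'}-\tau_i\le\sigma(x+R)-\sigma(x)+3\tau/n.
\]
The boxes to the right of $x_*$ are treated in the same way. If the gap
has $p$ active boxes, the durations add up to at most $2\tau+3p\tau/n$.
By \eqref{eq:n}, the right hand sides of \eqref{eq:boxcost} for these
boxes, without the terms $o(1)$, add up to at least
\begin{equation}\label{eq:gap}
(1-14\theta)hp-(1-13\theta)\gamma.
\end{equation}

\emph{Step 6.} The \emph{record} of an outcome lists the bad boxes, the
nucleating blocks, and the active boxes with their directions and grid
intervals. There are at most $(Cn^2)^{L/R}$ records. Given a record, we
assign to each active box its crossing event, and to each nucleating
block the event that it nucleates. To every other block we assign the
event that a fixed family of pairwise nonadjacent boxes, as in Step 2, is
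bad. These events depend on the noise in disjoint strips, so their costs
add.

By \eqref{eq:h}, \eqref{eq:nucl} and the choice of $p_0$, the cost
assigned to a block of $p$ boxes is at least
\[
\begin{cases}
(1-2\theta)\gamma+h(p+4)-o(1)&\text{for an interior source},\\
hp&\text{for a block which is not a source},\\
hp-c_*&\text{for a block which is not interior}.
\end{cases}
\]
The number of gaps exceeds the number of interior sources by at most one.
So the sources pay for the last term in \eqref{eq:gap}, and for the four
exceptional boxes, in all gaps but one.

If $\varphi(\tau)\in S_m^+$, then at least $mL/R$ boxes contain a point
with $\varphi(\tau,x)\le1/2$. Each of them belongs to a block, is active,
or is one of the exceptional boxes of a gap. The terms $o(1)$ above are
uniform in the position, since there are finitely many types of events
and $\varphi_+\to1$ uniformly on $[R,L-R]$. Hence the record of such an
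outcome has cost at least
\[
\big((1-14\theta)hm-o(1)\big)L/R-C.
\]
Summing over the records lowers this by $\eps\log(Cn^2)L/R=o(N)$. Since
$hL/R=(\sqrt{c_0\gamma}+o(1))N$ and $N\to\infty$,
\[
\Cost\big(\varphi(\tau)\in S_m^+\big)
\ge\big((1-14\theta)m\sqrt{c_0\gamma}-o(1)\big)N.
\]
Letting $\theta\to0$ completes the proof.
\end{proof}

The theorem also determines the value of the optimal control problem.

\begin{cor}\label{cor:action}
Let $0<m<1$. If $T/\delta\to\infty$ and $\delta T\to0$, then
\[
\sqrt{\delta T}\,I(S_m)\to2c_0m.
\]
Under \eqref{eq:regime}, the limits \eqref{eq:main} and \eqref{eq:ratio}
hold.
\end{cor}
\begin{proof}
For $m<m'<1$ we have $S^-_{m'}\subset S_m\subset S_m^+$, so Theorem
\ref{thm:main} gives \eqref{eq:main}. The set $S_m$ is open and
$S^-_{m'}$ is closed. By \eqref{eq:FJ}, for each pair $(\delta,T)$ and
all small enough $\eps$,
\[
-\eps\log P_T(S_m)-1\le I(S_m)\le I(S_{m'}^-)
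\le-\eps\log P_T(S^-_{m'})+1.
\]
Choose such values of $\eps$ so that \eqref{eq:regime} holds with $a=0$,
apply the theorem, and let $m'\downarrow m$. This gives the limit of
$I(S_m)$, and then \eqref{eq:ratio} follows from \eqref{eq:main}.
\end{proof}

Finally we consider transitions which end close to $\varphi_-$, measured
in the norm used for the terminal cost in \cite{Sandberg}.

\begin{cor}\label{cor:ball}
Let $0<b<1$, and let $S=\{g:\|g-\varphi_-\|_{L^2(0,1)}<b\}$ in the
variables of \eqref{eq:SPDE}. Under \eqref{eq:regime}, every limit point
of $-\eps\sqrt{\delta T}\log P_T(S)$ lies between
$(1-b^2)\sqrt{c_0(4c_0-a)}$ and $\sqrt{c_0(4c_0-a)}$.
\end{cor}
\begin{proof}
Since $\varphi_-\to-1$ in $L^2(0,1)$, we have $S\subset S^+_{1-b^2}$ for
small $\delta$. This gives the first bound.

For the second, we return to the scaled variables. Fix $t_*\ge1$ and
$m'<1$, and use \eqref{eq:lower} with $\tau-t_*$ in place of $\tau$. At a
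cost of at most $(\sqrt{c_0\gamma}+o(1))N$ we obtain
$\varphi(\tau-t_*)\le-1/2$ on a union $\mathcal U$ of long intervals
which covers the fraction $m'-o(1)$ of $[0,L]$. By the Markov property it
suffices to show that any solution with $\varphi(0)\le-1/2$ on
$\mathcal U$ is in $S$ at time $t_*$ with probability at least $1/2$.

The barriers of Lemma \ref{lem:barrier}(b) on
$[t_*-1,t_*]\times[x-1,x+1]$, with $\nu$ replaced by the maximum of
$|U|+|U^\flat|$ there, also dominate the Dirichlet data. With
\eqref{eq:gauss} they give $\Exp\varphi(t_*,x)^4\le C$ for all
$x\in[0,L]$, with an absolute $C$.

Now let $[x-A,x+A]\subset\mathcal U$. For fixed $s$ and $A$, with
probability $1-o(1)$ we have $|U|+|U^\flat|\le s$ on
$[0,t_*]\times[x-A,x+A]$. Let $g'=f(g)$ and $g(0)=-1/2$, so that
$g(t)\to-1$. Lemma \ref{lem:barrier}(b) bounds $v=\varphi-U$ from below
at $x$ and from above at $x\pm A/2$. Comparison with $g$, as in Step 3 of
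Lemma \ref{lem:reset}, then gives
\[
-1-2s-3/A-t_*^{-1/2}\le v(t_*,x)\le g(t_*)+Cse^{t_*}+Ce^{2t_*-A/2}.
\]
Choosing $t_*$, and then $s$ and $A$, we get
$\Exp(\varphi(t_*,x)+1)^2\le b^2/8$ at all such points $x$. For $m'$
close to one it follows that
$\Exp\,L^{-1}\|\varphi(t_*)+1\|^2\le b^2/4$. Markov's inequality
completes the proof.
\end{proof}

\end{document}
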